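# Without Strict Complementarity, Active Set Second Order Corrections Can Fail from Almost Every Nearby Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chin's filter line search SQP method computes its second order correction (SOC) from the constraints active in the quadratic subproblem, and is stated to converge two-step superlinearly without strict complementarity. We show that this can fail almost everywhere. For each backtracking factor we construct a polynomial problem, with three variables and three constraints, whose local solution satisfies linear independence and strong second order sufficiency. With exact Hessians and no restoration phase, the method takes only finitely many unit steps from almost every starting point near this solution. From a set of starting points of density one it converges linearly, and the problem can be chosen to make the ratio arbitrarily close to one.

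The construction also applies to an $\ell_1$ penalty line search, and to corrections that include all constraints whose linearized slack is at most a given multiple of the squared step length. This order of tolerance is sharp. With a switching condition of Wächter–Biegler type, any tolerance of larger order gives the filter method local two-step superlinear convergence under the same regularity conditions.

**Keywords** nonlinear programming, Maratos effect, second order correction, strict complementarity, filter, SQP.

## 1 Introduction

This paper studies the limits of second order corrections in sequential quadratic programming (SQP) for the problem

$$P\begin{cases}\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)\\ \text{subject to} & c_i(x)\le 0,\quad i=1,\dots,m.\end{cases}$$

A line search may reject the unit SQP step arbitrarily near a solution, as Maratos [11] observed. The filter of Fletcher and Leyffer [7] shares this defect [8], as does the funnel method [10]. A standard remedy is an SOC step (Fletcher [6], Mayne and Polak [12], Panier and Tits [14]). Fast local convergence of filter methods was proved by Wächter and Biegler [17] using corrections, and by Ulbrich [16] using the Lagrangian, for equality constrained or strictly complementary problems.

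The unit step SQP iteration does not need strict complementarity (Bonnans [1]). Chin [3] states that his filter method, which corrects only the constraints active in the quadratic programming (QP) subproblem, does not need it either. Identifying active constraints with zero multipliers is known to be delicate [5], and other methods handle them by enlarging the set of constraints considered [4, 9]. We ask whether enlargement is necessary for an SOC step, and how much is needed.

Theorem 1 gives a problem, satisfying linear independence and strong second order sufficiency, on which Chin's method converges superlinearly from only a *null set* of nearby starting points. From a set of density one, the corrected unit step eventually increases both the objective and the infeasibility at every iteration. The construction still works if constraints with slack $O(\|d_k\|^2)$ are added to the correction, where $d_k$ is the QP step. Theorem 2 shows that any tolerance of larger order suffices, given a suitable switching condition. Its proof uses standard arguments, and the main contribution is the example.

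The closest earlier examples known to us concern special starting points. The example in [8] is a rejected uncorrected step from a feasible point. Yuan [19] constructs a linearly convergent run of an uncorrected trust region method. Byrd [2] and Yuan [20] give projected Hessian iterations that are two-step but not one-step superlinear. Wu, Wang and Hu [18] recently disproved primal Q-superlinear convergence of stabilized SQP, using an invariant curve. We know of no earlier example, with or without corrections, in which the Maratos effect persists from almost every point of a neighbourhood of the solution.

Section 2 states the algorithm, Section 3 analyses the example and Section 4 proves sharpness. We write $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, $a^+=\max\{a,0\}$ and $h(x)=\sum_i c_i(x)^+$. Values at $x_k$ are denoted by $f_k$ and $h_k$. The superscript $\infty$ marks the solution, norms are Euclidean, and null sets are those of Lebesgue measure zero.

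## 2 The Line Search Algorithm

At $x_k$, the step $d_k$ and multipliers $\lambda_k$ are obtained from

$$QP(x_k)\begin{cases}\text{minimize} & \nabla f(x_k)^Td+\tfrac12d^TW_kd\\ \text{subject to} & c_i(x_k)+\nabla c_i(x_k)^Td\le0,\quad i=1,\dots,m.\end{cases}$$

Given a function $\theta:(0,\infty)\to[0,\infty]$, define the working set

$$\mathcal B_k=\{i:\ c_i(x_k)+\nabla c_i(x_k)^Td_k\ge-\theta(\|d_k\|)\|d_k\|^2\}.$$

For a fixed $\nu\in(2,3)$, the correction $\tilde d_k$ solves

$$\widetilde{QP}(x_k)\begin{cases}\text{minimize} & \nabla f(x_k)^T(d_k+\tilde d)+\tfrac12(d_k+\tilde d)^TW_k(d_k+\tilde d)\\ \text{subject to} & c_i(x_k+d_k)+\nabla c_i(x_k)^T\tilde d=-\|d_k\|^\nu\quad\text{if }\lambda_k^{(i)}>0,\\ & c_i(x_k+d_k)+\nabla c_i(x_k)^T\tilde d\le-\|d_k\|^\nu\quad\text{for the other }i\in\mathcal B_k.\end{cases}$$

Put $\ell_k=-\nabla f(x_k)^Td_k$ and fix $\sigma\in(0,\frac12)$. We consider two tests for a trial point $x$ with step size $\alpha$.

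**Definition 2.1** The filter receives every infeasible iterate, including the current one, and dominated entries are discarded. The point $x$ passes the *filter test* if $h(x)\le h_{\max}$, if

$$h(x)\le(1-\alpha\eta)h_j\quad\text{or}\quad f(x)\le f_j-\gamma h(x)\tag{2.1}$$

for every entry $j$, and if

$$f_k-f(x)\ge\sigma\alpha\ell_k\quad\text{whenever}\quad \ell_k>\kappa h_k^{\psi}.\tag{2.2}$$

Here $h_{\max}>0$, $\eta,\psi\in(0,1)$, $\gamma\in[0,1)$ and $\kappa\ge0$.

All our results also hold if (2.1) is required for $j=k$ when $x_k$ is feasible.

**Definition 2.2** Let $\phi=f+\pi h$, with $\pi>\max_i\lambda_i^\infty$ fixed. The point $x$ passes the *penalty test* if $\phi(x_k)-\phi(x)\ge\sigma\alpha(\pi h_k+\ell_k)$.

**Line Search SQP Algorithm**

Choose $x_0$, $t\in(0,1)$ and one of the two tests. Set $k=0$.

- **Step 1** Solve $QP(x_k)$. Stop if $d_k=0$. Otherwise set $\alpha=1$.
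- **Step 2** If the *plain* point $x_k+\alpha d_k$ passes the test, go to Step 5.
- **Step 3** If $\tilde d_k$ exists and the *corrected* point $x_k+\alpha d_k+\alpha^2\tilde d_k$ passes the test, go to Step 5.
- **Step 4** Replace $\alpha$ by $t\alpha$ and go to Step 2.
- **Step 5** Let $x_{k+1}$ be the accepted point and set $\alpha_k=\alpha$. Update the filter, increase $k$ and go to Step 1.

A step is *unit* if $\alpha_k=1$ and *damped* otherwise. The method of [3] uses the filter test with $\theta\equiv0$ and $\kappa=0$. For $\kappa>0$, the switching condition in (2.2) has the form used in [17] at $\alpha=1$.

Assumption (A1) of [3] excludes feasibility restoration near the solution, so we omit that phase. A run in which backtracking fails to terminate is regarded as finite.

## 3 Failure of Superlinear Convergence

Let $t,\varepsilon\in(0,1)$ and $\bar\theta\ge0$ be given. Choose consecutive powers $\beta_1$ and $\beta_2=t\beta_1$ of $t$ so small that the numbers $\tau_i=\beta_i/(1-\beta_i)$ satisfy $0<\tau_1\le\min\{\varepsilon^2,1/64\}$. Put

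$$b=\frac{\tau_1+\tau_2}{2},\qquad D=\frac{\tau_1-\tau_2}{2},\qquad \Lambda=\frac4b,\qquad S=\frac{20}{\beta_1D}+20(1+\bar\theta)\Lambda^3 .$$

Then

$$0<D<b<\tau_1,\qquad 10/S<\beta_1D/2<D/128.\tag{3.1}$$

Write $x=(u,w,v)$ and $p=(u,w)$. Define

$$g(u,w)=\tfrac12(u^2+w^2)+u^2w+uw^2-\tfrac83u^3+\tfrac14w^4-\tfrac{5+b}{15}w^5,$$

and denote partial derivatives of $g$ by subscripts. The example is

$$E\begin{cases}\text{minimize} & f=g(p)-v+\Lambda g_w(p)\\ \text{subject to} & c_1=v-\Lambda g_w(p)\le0,\\ & c_2=-u\le0,\\ & c_3=S\,\big(w+(1+b)u^2+\Lambda w^2\big)\le0.\end{cases}$$

At $x^\infty=0$ all three constraints are active. Their gradients $(0,-\Lambda,1)$, $(-1,0,0)$ and $(0,S,0)$ are independent. Since $f=g-c_1$, the multiplier vector is $\lambda^\infty=(1,0,0)$. The Hessian of the Lagrangian is $\operatorname{diag}(1,1,0)$, which is positive definite on the null space of $\nabla c_1^T$. Thus strong second order sufficiency holds.

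The two constraints with zero multipliers have different roles. The bound $c_2$ collapses almost every sequence of plain unit steps onto the $w$-axis, and the next step enters a thin cusp. In the cusp, $c_3$ is inactive in the QP but is violated by every long step. Backtracking then keeps the iterates in the cusp.

Throughout this section $\theta(\delta)\le\bar\theta$ for all small $\delta$, and $W_k=\nabla^2\mathcal L(x_k,\lambda_{k-1})$ with $\lambda_{-1}=\lambda^\infty$. Either test may be used, with any admissible parameters. We work in the ball $B_r$ about $0$, and reduce $r$ finitely many times. Constants in $O(\cdot)$ depend only on the problem and the parameters. Terms $o(1)$ tend to zero uniformly as $r\to0$.

We begin by solving the subproblems. Let $G=\nabla^2g(p)=I+O(\|p\|)$ and $q=Gp-\nabla g(p)$. Direct calculation gives

$$q_1=(w+4u)(w-2u),\qquad q_2=u^2+2uw+2w^3-(5+b)w^4.\tag{3.2}$$

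As a function of the new point $p'=(u',w')$, the quadratic model of $g$ at $p$ is $\frac12p'^TGp'-q^Tp'$ plus a constant. Its minimizers on the plane, on the line $u'=a$, and on the half-plane $u'\ge0$ are, respectively,

$$N_0(p)=G^{-1}q=q+O(\|p\|^3),\qquad M(p,a)=\Big(a,\frac{q_2-g_{uw}a}{g_{ww}}\Big),\qquad N(p)=M\big(p,(N_0(p)_1)^+\big).$$

Let $U=\{p:N_0(p)_1>0\}$, so that $N=N_0$ on $U$. Also let $\mathcal K=\{x\ne0:|v|\le3\Lambda\|p\|\}$.

**Lemma 1** *Let $x\in B_r$ and $W=\operatorname{diag}(G,0)$.*

*(i) $QP(x)$ has a unique solution. It satisfies $x+d=(N(p),0)$, $\lambda^{(1)}=1$ and $\lambda^{(3)}=0$.*

*(ii) Let $x\in\mathcal K$ and $s=\|d\|^\nu$. Then $\widetilde{QP}(x)$ has a unique solution, and*

$$x+d+\tilde d=\big(\tilde p,\ \Lambda g_w(N(p))-s\big),$$

*where either $\tilde p=M(p,s)$, or $p\in U$ and $\tilde p=N(p)$. Moreover $\tilde p-N(p)=O(s)$ and $c_1(x+d+\tilde d)=-(1+o(1))s$.*

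**Proof** First omit $c_3$. The QP objective is the model of $g$ minus $\nabla c_1^Td$, and $d_v$ occurs only through $\nabla c_1^Td$. Hence the first constraint is active with multiplier one, and $p+d_p=N(p)$. Stationarity in $w'$ says that $g_w+\nabla g_w^Td_p=0$. The first constraint therefore reduces to $v+d_v=0$.

For this step, (3.2) and $2|uw|\le\frac b2u^2+\frac2bw^2$ give

$$c_3+\nabla c_3^Td=-S(bu^2-2uw+\Lambda w^2)+O(\|p\|^3)\le-\tfrac13Sb\|p\|^2.$$

So the omitted constraint holds, which proves (i).

In $\mathcal K$ we have $\|d\|^2\le10\Lambda^2\|p\|^2$. Since $Sb/3>10\Lambda^2\bar\theta$, the working set excludes $c_3$. The equation for $c_1$ fixes $\nabla c_1^T\tilde d$, so $\tilde p$ again minimizes the model of $g$.

If $p\notin U$, the bound is imposed as $u'=s$ or $u'\ge s$, and both give $M(p,s)$. If $p\in U$, the bound is omitted or imposed as $u'\ge s$. The minimizer is then $N(p)$, unless the imposed bound cuts this point off, in which case it is $M(p,s)$. In every case $\tilde p=M(p,a)$ with $|a-N(p)_1|\le s$, so $\tilde p-N(p)=O(s)$.

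Both $\tilde p$ and $N(p)$ are stationary in $w'$, so $\nabla g_w(p)^T\tilde d_p=0$. The equation for $c_1$ now gives $\tilde d_v=\Lambda g_w(N(p))-s$. Finally $g_w(\tilde p)-g_w(N(p))=O(\|p\|s)$, which gives the stated value of $c_1$. q.e.d

Since $c_2$ is linear, part (i) shows inductively that $W_k$ has the form assumed in Lemma 1. It also shows that plain unit steps would converge quadratically from every point of $B_r$.

The next lemma describes when such steps are accepted. Call $x_k$ *fresh* if $k=0$ or $\alpha_{k-1}=1$.

**Lemma 2** *There is a constant $C$ such that every run starting in $B_r$ has the following properties.*

*(i) The norms $\|x_k\|$ and $\|p_k\|$ are nonincreasing. A unit step gives $\|x_{k+1}\|=O(\|p_k\|^2)$, and a damped step gives $\|x_{k+1}\|\ge\frac12(1-t)\|x_k\|$. Corrections are needed only in $\mathcal K$.*

*(ii) If $x_k$ is fresh and $|c_1(x_k)|>C\|p_k\|^2$, the plain unit step is accepted.*

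*(iii) Suppose the plain unit step is rejected at a fresh $x_k$, and $x_l$, $l\ge k$, is reached from it by damped steps. Then $x_l/\|x_l\|-x_k/\|x_k\|=O(\|x_k\|)$.*

*(iv) A corrected unit step is followed by a plain unit step.*

**Proof** We argue by induction along the run. In $B_r$ we have $f+h\ge g\ge\|p\|^2/4$, so $\max\{f_j,h_j\}\ge\|p_j\|^2/8$. Consequently

$$|f(x)|+h(x)\le\tfrac18(1-\eta)\|p_j\|^2\quad\Longrightarrow\quad x\text{ satisfies (2.1) for entry }j.\tag{3.3}$$

At $x_k+d_k$ we have $|f|+h=O(\|p_k\|^2)$. If $x_k$ is fresh, then (3.3) and part (i) for earlier steps show that no entry $j<k$ rejects this point. The bound $h_{\max}$ holds for small $r$.

Both $f_k$ and $\ell_k$ equal $-c_1(x_k)+O(\|p_k\|^2)$. Take $C$ large. If $c_1(x_k)>C\|p_k\|^2$, then $\ell_k<0$ and the first alternative of (2.1) holds for $j=k$. If $c_1(x_k)<-C\|p_k\|^2$, the second alternative and (2.2) hold.

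For the penalty test, the actual reduction and $\pi h_k+\ell_k$ both equal $\pi h_k-c_1(x_k)+O(\|p_k\|^2)$. Since $\pi h_k-c_1(x_k)\ge\min\{1,\pi-1\}|c_1(x_k)|$, this test is also passed for large $C$. This proves (ii).

A rejection at a fresh $x_k$ therefore implies $|v_k|\le2\Lambda\|p_k\|$. By Lemma 1, a damped step from $x_j\in\mathcal K$ satisfies

$$x_{j+1}=(1-\alpha_j)x_j+O(\alpha_j\|p_j\|^2).$$

It multiplies both norms by factors between $(1-t)/2$ and $1-\alpha_j/2$. It changes the direction of $x_j$ by $O(\alpha_j\|x_j\|)=O(\|x_j\|-\|x_{j+1}\|)$. These changes sum to $O(\|x_k\|)$, so consecutive damped steps remain in $\mathcal K$. This proves (iii), and the rest of (i) follows from Lemma 1.

After a corrected unit step, $|c_1(x_{k+1})|\ge\frac12\|d_k\|^\nu$, whereas $\|p_{k+1}\|^2=O(\|d_k\|^4)$. Hence (ii) gives (iv). q.e.d

Let $\Gamma=\{(0,w):w\ne0\}$. We now show that a run which reaches this axis is trapped.

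**Lemma 3** *Suppose that a run starting in $B_r$ has a fresh iterate in $\Gamma\times\{0\}$. Then one plain unit step is taken from it, and the run continues indefinitely. At each later iteration:*

*(i) $\beta_2\le\alpha_k<\sqrt b$;*

*(ii) $u_{k+1}=(1-\alpha_k)u_k>0$ and $\|x_k\|=u_k(1+O(u_k^2))$;*

*(iii) both unit trial points have larger $f$ and larger $h$ than $x_k$.*

**Proof** For $u>0$ put $z=w/u^2+1+b$, and define the cusp

$$\mathcal T=\{(u,w,0)\in B_r:\ u>0,\ -D/2\le z\le10/S\}.$$

*Entry.* At $(0,w,0)$ we have $|c_1|=\Lambda|w|(1+o(1))$, so the plain unit step is accepted. The equations $Gp'=q$ read

$$(1+2w)u'+2ww'=w^2,\qquad 2wu'+(1+O(w^2))w'=2w^3-(5+b)w^4.$$

Their solution is $u'=w^2-2w^3+O(w^4)>0$ and $w'=-(1+b)w^4+O(|w|^5)$. The new point has $z=O(|w|)$, so it lies in $\mathcal T$.

*Trial values.* Suppose inductively that the iterates since entry lie in $\mathcal T$ and have decreasing $h$. Write $x_k=(u,w,0)$ and $y=\Lambda(b-z)\in[2,6]$. Since $q_1=-8u^2+O(u^3)$, Lemma 1 gives

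$$x_k+d_k=(0,\,u^2+O(u^3),\,0),\qquad \tilde d_k=(0,0,\Lambda u^2)+o(u^2).$$

Consider the finitely many step sizes $\alpha\in\{1,t,\dots,\beta_2\}$, and put

$$\zeta=(1-\alpha)z+\alpha\big(\alpha-(1-\alpha)b\big).$$

Both trial points satisfy $c_2\le0$. Substitution gives the following values, each to within $o(1)$.

| Point | $g/u^2$ | $c_1/u^2$ | $c_3/u^2$ |
|---|---|---|---|
| $x_k$ | $\frac12$ | $y$ | $Sz$ |
| plain | $\frac12(1-\alpha)^2$ | $(1-\alpha)y-\Lambda\alpha^2$ | $S\zeta$ |
| corrected | $\frac12(1-\alpha)^2$ | $(1-\alpha)y$ | $S\zeta$ |

Since $f=g-c_1$ and $y\ge2$, every one of these trial points has $f>f_k$. Also $h_k>0$, $\ell_k=(1-y+o(1))u^2<0$ and $\pi h_k+\ell_k>0$. Under either test, an acceptable trial point must therefore reduce $h$.

By (3.3), entries from before $\mathcal T$ was reached reject none of these points. Later entries have $h_j\ge h_k$. The filter test is thus equivalent to $h\le(1-\alpha\eta)h_k$.

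*Long steps.* Suppose that $\alpha\ge\beta_1$ and that one of the two trial points has $h\le h_k$. The table gives $\zeta\le z^++7/S$. On the other hand, (3.1) gives

$$\zeta-z=\alpha\big(\alpha-(1-\alpha)b-z\big)\ge\beta_1\big((1-\beta_1)D-z\big)\ge\beta_1D/2>10/S.$$

These inequalities force $z<0$. Since also $\zeta\ge\alpha^2-b/4-D/2$, we obtain

$$\zeta\le7/S,\qquad \alpha<\sqrt b<1/8.\tag{3.4}$$

In particular $\alpha=1$ is impossible, which proves (iii).

*Corrected points.* The identity $(1-\alpha)y-\Lambda\alpha^2=\Lambda((1-\alpha)^2b-\zeta)$ shows that $c_1>0$ at both trial points whenever $\alpha\le1/8$ and $\zeta\le10/S$. In that case the corrected point exceeds the plain point by $(\Lambda\alpha^2+o(1))u^2$ in $h$, and by $((\pi-1)\Lambda\alpha^2+o(1))u^2$ in $\phi$. By (3.4), a corrected point with $\alpha\ge\beta_1$ cannot pass after the plain point has failed.

*Acceptance.* Suppose that $\alpha\le1/8$ and $\zeta^+\le(1-\alpha)z^+$. Then the plain point has $h\le(1-\alpha)h_k$, so it passes the filter test. Put $F=(\pi-1)y+\pi Sz^+$. The reduction in $\phi$ is at least $\alpha(1-\alpha/2+F+o(1))u^2$, while $\pi h_k+\ell_k=(1+F+o(1))u^2$. So the point also passes the penalty test.

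For $\alpha=\beta_2$ we have $\zeta=(1-\beta_2)(z-\beta_2D)$, and this criterion always holds. For $\alpha=\beta_1$ we have $\zeta=(1-\beta_1)(z+\beta_1D)$, and it holds when $z\le-\beta_1D$. Thus backtracking ends at a plain point with $\beta_2\le\alpha_k<\sqrt b$. In particular $v_{k+1}=0$ and $u_{k+1}=(1-\alpha_k)u$.

*Invariance.* With $\tau=\alpha_k/(1-\alpha_k)$, the new value of $z$ is

$$z'=\frac{\zeta}{(1-\alpha_k)^2}+o(1)=z+\tau(z+\tau-b)+o(1).$$

If $\alpha_k\ge\beta_1$, then $z+\tau-b\ge D/2$, so $z'>z$. Also (3.4) gives $z'\le\frac{64}{49}\cdot\frac7S+o(1)<10/S$.

If $\alpha_k=\beta_2$, then $z>-\beta_1D$, because $\beta_1$ was rejected. Here $z'=z+\tau_2(z-D)+o(1)$, so

$$-D/2<-(\beta_1+2\tau_2)D+o(1)\le z'<z.$$

In both cases $x_{k+1}\in\mathcal T$, which completes the induction. q.e.d

It remains to determine how often the axis is reached. Writing $N^j$ for the $j$th iterate of $N$, put

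$$\mathcal Y=\{p:\ \|p\|<r,\ N^j(p)\notin\Gamma\text{ for all }j\ge1\}.$$

To leading order, $N_0$ acts on the ratio $\rho=u/w$ through the rational function

$$R(\rho)=\frac{(1+4\rho)(1-2\rho)}{\rho(\rho+2)}=-8+\frac1{2\rho}+\frac{35}{2(\rho+2)}.$$

**Lemma 4** *The sets $\mathcal Y$ and $N_0^{-1}(\mathcal Y)$ are null in the plane. For all but countably many $\rho_0$, the sequence $\rho_{j+1}=R(\rho_j)$ avoids $0$ and $-2$ and has a term outside $[-\frac14,\frac12]$.*

**Proof** Consider an orbit of $N$ that stays in $U$. By (3.2), all its points have $w\ne0$ and $\rho\in[-\frac13,\frac23]$. If $|\rho|<\frac1{10}$, the next point has $|u'|>3|w'|$, which is impossible. Moreover the next ratio has the same sign as $\rho$. In the coordinates $(\rho,w)$, the orbit therefore stays in one of the rectangles

$$[-\tfrac13,-\tfrac1{10}]\times[-r,r],\qquad[\tfrac1{10},\tfrac23]\times[-r,r].$$

On these rectangles $N_0$ takes the form

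$$\rho'=R(\rho)+w\,a_1(\rho,w),\qquad w'=w^2a_2(\rho,w),$$

with $a_1,a_2$ smooth and $|dR/d\rho|>7/2$. Hence, for some $K\ge1$, differences between two points of one rectangle satisfy

$$|\Delta\rho'|\ge3|\Delta\rho|-K|\Delta w|,\qquad|\Delta w'|\le Kr(|\Delta\rho|+|\Delta w|).$$

For small $r$ the inequality $K|\Delta w|\le|\Delta\rho|$ is preserved, and while it holds $|\Delta\rho|$ at least doubles. Two distinct points with the same $w$ thus cannot both remain in the same rectangle. By Fubini's theorem, the points whose orbits stay in $U$ form a null set.

Any other point of $\mathcal Y$ has a first iterate outside $U$. The following iterate has $u=0$ and is not in $\Gamma$, so it is zero. Hence $N_0^j(p)\in\{q_2=0\}$ for some $j\ge0$. The map $N_0$ is analytic, and by (3.2) its Jacobian determinant is not identically zero. Its preimages of null sets are therefore null. This proves the first assertion.

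Applied at $w=0$, the expansion argument shows that at most two points have $R$-orbits contained in $[-\frac14,\frac12]$. Only countably many points have orbits that meet $\{0,-2\}$. q.e.d

Some runs begin with damped or corrected steps. The next lemma shows that these steps cannot carry a set of positive measure into the exceptional set.

**Lemma 5** *For almost every $x_0\in B_r$, the first plain unit step of the run, if there is one, starts at a point with $p\notin\mathcal Y$.*

**Proof** By Lemma 2(iv), this step is preceded by finitely many damped steps and then at most one corrected unit step. Put

$$s(x)=\big(\|N(p)-p\|^2+v^2\big)^{\nu/2}.$$

If the conclusion fails, Lemma 1 shows that the initial damped steps end in the set

$$\mathcal Y'=\{x:\ p\in\mathcal Y,\ \text{or }N_0(p)\in\mathcal Y,\ \text{or }M(p,s(x))\in\mathcal Y\}.$$

The map $(p,a)\mapsto M(p,a)$ is analytic and has rank two almost everywhere, so $M^{-1}(\mathcal Y)$ is null. The map $(p,v)\mapsto(p,s(x))$ fixes $p$, and $\partial s/\partial v\ne0$ for $v\ne0$. Lemma 4 and Fubini's theorem now show that $\mathcal Y'$ is null.

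Every damped step is given by one of the countably many maps

$$x\mapsto(1-\alpha)x+(\alpha-\alpha^2)X(x)+\alpha^2\tilde X(x),\qquad\alpha\in\{t,t^2,\dots\}.$$

Here $X(x)=(N(p),0)$, and $\tilde X$ is either $X$ or one of the two expressions in Lemma 1(ii). These expressions are defined throughout $B_r$ and have Lipschitz constant $O(r)$. Since $1-\alpha\ge1-t$, each damped map has a Lipschitz inverse on its image. The preimages of $\mathcal Y'$ under all finite compositions therefore form a null set. q.e.d

We can now prove the main result.

**Theorem 1** *Let $t,\varepsilon\in(0,1)$ and $\bar\theta\ge0$, and let $E$ be the corresponding problem. Apply the algorithm with backtracking factor $t$, the exact Hessians specified above, either test, and $\theta\le\bar\theta$ near zero. For every choice of the remaining parameters there is $r>0$ such that the following hold.*

*(i) For almost every $x_0\in B_r$, no iterate equals $x^\infty$ and only finitely many unit steps are taken. If the run is infinite, then*

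$$\liminf_{k\to\infty}\frac{\|x_{k+1}-x^\infty\|}{\|x_k-x^\infty\|}\ge\frac{1-t}2.$$

*In particular the run is neither R-superlinear nor $j$-step superlinear for any $j$.*

*(ii) There is a set $\Omega\subset B_r$ with $\operatorname{vol}(\Omega\cap B_\delta)/\operatorname{vol}(B_\delta)\to1$ as $\delta\to0$, from which the run is infinite and converges to $x^\infty$. For all large $k$,*

$$1-\varepsilon\le\frac{\|x_{k+1}-x^\infty\|}{\|x_k-x^\infty\|}\le1-\frac{\beta_2}2,$$

*and both $x_k+d_k$ and $x_k+d_k+\tilde d_k$ have larger $f$ and larger $h$ than $x_k$.*

**Proof** (i) Take $x_0\ne0$ as in Lemma 5. If the run has no plain unit step, it has no unit step at all, by Lemma 2(iv). The conclusion then follows from Lemma 2(i).

Otherwise the first plain unit step starts at $p\notin\mathcal Y$. While plain unit steps continue, the iterates are $(N^j(p),0)$. Either they reach $\Gamma\times\{0\}$, and Lemma 3 applies, or a plain unit step is rejected earlier at a fresh nonzero iterate.

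At such an iterate $v=0$ and $u\ge0$. Lemma 2(ii) gives $w=O(\|p\|^2)$, so its direction is $(1,0,0)+o(1)$. If no further unit step occurs, we are done. Otherwise, by Lemma 2(iii), the next one starts at a point $(u,o(u),o(u))$ with $u>0$. There

$$p\notin U,\qquad N(p)=\big(0,(1+o(1))u^2\big)\in\Gamma.\tag{3.5}$$

If that unit step is plain, Lemma 3 applies. If it is corrected, it leads to

$$p'=M(p,s)=\big((1+o(1))u^\nu,\ (1+o(1))u^2\big).$$

A plain unit step follows, by Lemma 2(iv). By (3.2), it leads to $v''=0$ and

$$p''=\big((1+o(1))u^4,\ (2+o(1))u^{\nu+2}\big).$$

Here $|c_1|$ has order $u^{\nu+2}$, while $\|p''\|^2=O(u^8)$. So another plain unit step is accepted. Since $w''=o(u'')$, it reaches $\Gamma\times\{0\}$, as in (3.5), and Lemma 3 applies.

In every case the iterates are nonzero and only finitely many steps are unit. Lemma 2(i) gives the bound on the ratios.

(ii) Let $\Omega$ consist of the points of $B_r$ whose orbit under $x\mapsto(N(p),0)$ reaches $\Gamma\times\{0\}$, with $|c_1|>C\|p\|^2$ at all earlier points. This is a Borel set. Lemmas 2 and 3, with $\sqrt b<\varepsilon$, give the stated behaviour on $\Omega$.

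Fix $(u,w,v)$ with $w\ne0$, $v\ne\Lambda w$, and $\rho_0=u/w$ outside the countable set of Lemma 4. Almost every vector has these properties. Let $j$ be the first index with $\rho_j\notin[-\frac14,\frac12]$. The earlier terms lie in the open interval, because $R$ maps its endpoints to zero.

Start from $x_0=\delta(u,w,v)$ and let $\delta\to0$. By (3.2) and induction, $u_i/w_i\to\rho_i$ for $i\le j$, and $p_i\in U$ for $i<j$. Since $v\ne\Lambda w$, and $v_i=0$ for $i\ge1$, the value $|c_1(x_i)|$ has exact order $\|p_i\|$ for $i\le j$. At $p_j$, the quadratic part of $q_1$ is negative and that of $q_2$ is nonzero, both of exact order $\|p_j\|^2$. Hence $N(p_j)\in\Gamma$.

Thus $\delta(u,w,v)\in\Omega$ for all small $\delta$. Dominated convergence, applied to the indicator of $\delta^{-1}\Omega$ on the unit ball, proves the density assertion. q.e.d

**Remark 1** The runs in part (ii) satisfy assumptions (A1)–(A6) of [3]. Their step sizes are at least $\beta_2$, so no restoration threshold $\alpha_{\min}\le\beta_2$ would interrupt them. They therefore contradict Theorem 1 of [3]. The step that fails is the active set identification in Lemma 4 of that paper: the QP active set is eventually $\{1,2\}$, although all three constraints are active at the solution.

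**Remark 2** Part (ii) also covers the familiar scheme that tries a correction only at $\alpha=1$ and then backtracks along $d_k$ (compare [13, Chapter 15]). The correction may be $\tilde d_k$, or the least norm solution of $\nabla c_i(x_k)^T\tilde d=-c_i(x_k+d_k)$ on the QP active set. Indeed, runs from $\Omega$ use only plain steps. In $\mathcal T$, the least norm correction gives the point

$$\frac{u^2}{1+\Lambda^2}(0,1,\Lambda)+o(u^2).$$

There $f=o(u^2)$ and $h\ge20u^2$. Since $f_k\le-u^2$ and $h_k\le(16+o(1))u^2$, this point is also rejected.

## 4 Sharpness of the Tolerance

We return to Problem $P$ and show that the bound on $\theta$ in Theorem 1 cannot be relaxed to allow $\theta\to\infty$.

**Regularity Assumptions**

**(R1)** The functions $f$ and $c$ are three times continuously differentiable near a Karush–Kuhn–Tucker (KKT) point $x^\infty$, at which the active constraint gradients are independent.

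**(R2)** Let $\mathcal J=\{i:\lambda_i^\infty>0\}$, and let $\Pi$ be the orthogonal projector onto $\{d:\nabla c_i(x^\infty)^Td=0,\ i\in\mathcal J\}$. The matrix $H=\nabla^2\mathcal L(x^\infty,\lambda^\infty)$ is positive definite on this subspace.

**(R3)** The symmetric matrices $W_k$ converge to $W^\infty$, where $\Pi W^\infty\Pi=\Pi H\Pi$.

We use the following consequence of Robinson's results [15]. If a QP has a KKT pair satisfying linear independence and strong second order sufficiency, then every QP with nearby data has exactly one nearby KKT pair, and this pair is a Lipschitz function of the data.

This applies to $QP(x^\infty)$ with matrix $W^\infty$, at the pair $(0,\lambda^\infty)$. It also applies to the finitely many variants obtained by deleting constraints outside $\mathcal J$ or turning active constraints into equations. The algorithm is understood to use these local solutions.

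**Theorem 2** *Assume (R1)–(R3), and use the filter test with $\kappa>0$. Suppose either that strict complementarity holds, or that $\theta(\delta)\to\infty$ as $\delta\to0$. If $\|x_0-x^\infty\|$ and $\sup_k\|W_k-W^\infty\|$ are small enough, every step is a unit step. The iterates either reach $x^\infty$, or converge to it with*

$$\|x_{k+2}-x^\infty\|=o(\|x_k-x^\infty\|).$$

**Proof** We omit the index $k$ and take limits as $(x,W)\to(x^\infty,W^\infty)$.

In the variable $d+\tilde d$, the correction subproblem is a variant of $QP(x)$ whose constraint constants have been changed by $O(\|d\|^2)$. Before that change, $(d,\lambda)$ is a KKT pair of the variant. Lipschitz dependence gives $\tilde d=O(\|d\|^2)$.

Put $\tilde x=x+d+\tilde d$. For $i\in\mathcal B$ we have $c_i(\tilde x)\le-\|d\|^\nu+O(\|d\|^3)<0$, as in [3, 14]. For $i\notin\mathcal B$,

$$c_i(\tilde x)\le\big(-\theta(\|d\|)+O(1)\big)\|d\|^2,$$

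which is negative if $\theta\to\infty$. Under strict complementarity these omitted constraints are inactive at $x^\infty$, and hold by continuity. In either case $h(\tilde x)=0$, so $\tilde x$ satisfies (2.1) for every entry.

To check (2.2), put $\mu=-\lambda^Tc(x)$ and $V=\|d\|^2+\|c_{\mathcal J}(x)\|$. The KKT conditions give $\ell=d^TWd+\mu$ and $\|(I-\Pi)d\|=O(\|c_{\mathcal J}\|)+o(\|d\|)$. By (R2), (R3) and the positivity of $\lambda^\infty_{\mathcal J}$, there is $a>0$ such that

$$d^T(W-H)d=o(V),\qquad\mu\ge a\|c_{\mathcal J}\|-O(h),\qquad\ell\ge aV-O(h).$$

Now expand $\mathcal L(\cdot,\lambda)$ about $x$, using $\nabla\mathcal L(x,\lambda)=-Wd$ and $\lambda^Tc(\tilde x)=o(\|d\|^2)$. This gives

$$f(x)-f(\tilde x)=\mu+d^TWd-\tfrac12d^THd+o(\|d\|^2)=\tfrac12\ell+\tfrac12\mu+o(V).$$

If $\ell>\kappa h^\psi$, then $h=o(\ell)$. It follows that $V=O(\ell)$ and $\mu\ge-o(\ell)$. The reduction in $f$ is therefore at least $(\frac12-o(1))\ell\ge\sigma\ell$. Hence a unit step is accepted.

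For the rate, let $e=x-x^\infty$. Since $\|(I-\Pi)e\|=O(\|c_{\mathcal J}\|+\|e\|^2)$, assumption (R3) gives

$$(W^\infty-H)e=\nabla c(x^\infty)\xi+O(\|c_{\mathcal J}\|+\|e\|^2)$$

for some $\xi=O(\|e\|)$ supported on $\mathcal J$. Thus $(-e,\lambda^\infty+\xi)$ is a KKT pair of $QP(x)$ after a change of size $o(\|e\|)+O(\|c_{\mathcal J}\|)$ in its data. For either unit step we conclude that

$$\|e_{k+1}\|\le o(\|e_k\|)+O(\|c_{\mathcal J}(x_k)\|),\qquad\|c_{\mathcal J}(x_{k+1})\|=O(\|e_k\|^2).$$

So $\|e_{k+1}\|=O(\|e_k\|)$ and $\|e_{k+2}\|=o(\|e_k\|)$. Under the smallness hypotheses, the iterates remain in the neighbourhood and the error at least halves every two steps. The stated rate follows. q.e.d

Problem $E$ satisfies (R1) and (R2). Along the runs of Theorem 1(ii), its exact Hessians satisfy (R3) and stay within $O(\|x_0\|)$ of their limit. The two theorems therefore give an exact threshold.

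**Corollary** *Fix the parameters of the filter algorithm, with $\kappa>0$, and suppose that $\theta$ has a limit in $[0,\infty]$ at zero. The conclusion of Theorem 2 holds for all problems and matrices satisfying (R1)–(R3) if and only if this limit is infinite. In particular, a slack tolerance $\|d_k\|^a$ suffices exactly when $a<2$.*

## 5 Conclusion

For the filter algorithm with $\kappa>0$ and corrections on the QP active set, strict complementarity is essential. With it, under (R1)–(R3), convergence is two-step superlinear from every nearby starting point, given sufficiently accurate matrices. Without it, superlinear convergence can be confined to a null set, even with exact Hessians. To remove the assumption, the correction must include constraints whose slack is of larger order than $\|d_k\|^2$, and this is enough.

The example is deliberately structured. It depends on the backtracking factor, its constants have not been optimized, and the analysis assumes exact arithmetic. We do not claim that failure almost everywhere survives general perturbations of the problem. It remains open whether such failure can occur for a convex problem, or when only one active constraint has a zero multiplier.
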